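# Sharp order threshold for Moore-Penrose shrinkage of the precision matrix with nearly square data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest loss that a polynomial of order $m$ in the Moore-Penrose inverse of the sample covariance matrix can achieve as an estimator of the precision matrix when $p\ge n$ and $p/n\to1$. The data are generated from i.i.d. entries with a bounded density and $4+\varepsilon$ moments. The population spectrum is bounded away from zero and infinity and has a nondegenerate limit. If $m(m+p-n)/n\to0$, no choice of coefficients asymptotically improves on a multiple of the identity matrix. The limiting oracle loss is reached if and only if this ratio tends to infinity. In between, the loss converges to the value of a band-limited approximation problem. The critical order is thus $\min\{\sqrt n,\,n/(p-n)\}$, whereas any diverging order suffices for the ridge-type inverse.

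*2020 Mathematics Subject Classification.* Primary 62H12, 60B20; Secondary 41A10, 30D15.

*Key words and phrases.* Moore-Penrose inverse, nonlinear shrinkage, lower bound, hard edge, entire functions of exponential type.

## 1. Introduction

Most shrinkage estimators of a large covariance or precision matrix retain the sample eigenvectors and transform the sample eigenvalues. When the dimension $p$ is proportional to the sample size $n$, random matrix theory identifies the best transformation, called the oracle (see [11], [12]). A family of estimators can then be judged by how many parameters it needs to approach the oracle.

For $p>n$, Bodnar and Parolya [6] proposed to estimate the precision matrix by a polynomial of order $m$ in the Moore-Penrose or ridge-type inverse of the sample covariance matrix. They estimated the optimal coefficients for fixed $m$ and $p/n\to c>1$, and found $m=4$ adequate in simulations with $c\in[1.5,5]$. Bodnar, Derumigny and Parolya [5, Theorem 3.5] have since shown that suitably slowly increasing orders reach the oracle. For the Moore-Penrose inverse, their theorem again requires $c>1$.

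We show that this conclusion fails as $p/n\to1$, and we find what replaces it. Under Assumptions (A1)–(A3) below, the best possible loss is governed by the single parameter
$$\vartheta=\lim \frac{m(m+p-n)}{n}.$$
We identify the limiting loss for every finite $\vartheta$. If the limiting population spectrum is not a point mass, this loss always exceeds the oracle loss. For $p=n+1$, for example, all orders $m=o(\sqrt n)$ are asymptotically no better than order zero, even if the coefficients may depend on the population covariance matrix.

The obstruction comes from the large eigenvalues of the Moore-Penrose inverse, at which the polynomial must remain moderate. When $p-n\gg\sqrt n$, they are dense enough to constrain it on a whole interval. When $p-n=O(\sqrt n)$, the polynomial can spend part of its zeros on cancelling them one by one. This second effect produces the term $m^2/n$.

Such competition between zeros and nodes is known from constrained equilibrium problems [15] and from the conjugate gradient method [3]. Our zero distributions are mixtures of arcsine laws, as in [10]. They were suggested by the Lommel polynomials, which are orthogonal on the reciprocals of Bessel zeros [9]. Potential theory gives estimates up to factors $e^{o(m)}$, while the loss requires estimates up to constants. We also need a local law near zero. Such laws are known for square matrices with independent entries (see [7], [1]), and we prove a version for nearly square data with a general covariance matrix.

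Section 2 states the main results. Section 2.1 studies the small sample eigenvalues, Section 2.2 treats the Moore-Penrose inverse, and Section 2.3 the ridge-type inverse. Section 3 draws the consequences for the choice of the order, and Section 4 concludes.

## 2. Higher-order shrinkage for nearly square data

Let $\mathbf Y_n=(\mathbf y_1,\dots,\mathbf y_n)=\boldsymbol\mu\mathbf 1_n^\top+\boldsymbol\Sigma^{1/2}\mathbf X_n$. The entries of the $p\times n$ matrix $\mathbf X_n$ are independent copies of a fixed real random variable with mean zero and variance one. Let $\mathbf S_n=\frac1n\mathbf Y_n\mathbf Y_n^\top-\bar{\mathbf y}_n\bar{\mathbf y}_n^\top$ be the sample covariance matrix and $\mathbf S_n^+$ its Moore-Penrose inverse. We assume:

**(A1)** The eigenvalues of the nonrandom matrix $\boldsymbol\Sigma$ lie in a fixed interval $[\tau_-,\tau_+]\subset(0,\infty)$, and their empirical distribution $H_n$ converges weakly to $H$.

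**(A2)** The entries of $\mathbf X_n$ have a finite moment of order $4+\varepsilon$ for some $\varepsilon>0$.

**(A3)** The entries of $\mathbf X_n$ have a bounded density.

Both distributions simulated in [6] satisfy (A2) and (A3). We write $q_k=\int\tau^k\,dH(\tau)$. Unless stated otherwise, the asymptotic regime is
$$d=p-n\ge0,\qquad \delta=d/n\to0. \tag{2.1}$$

As in [6], the loss of an estimator $\boldsymbol\Pi$ is $L_n(\boldsymbol\Pi)=\frac1p\|\boldsymbol\Pi\boldsymbol\Sigma-\mathbf I\|_F^2$. Put
$$L_n^+(m)=\min_{\deg P\le m}L_n\big(P(\mathbf S_n^+)\big).$$
The minimum is taken for the realized sample, so it is a lower bound for every rule of choosing the shrinkage intensities.

We use the following facts from [16], [17]. For $z\in\mathbb C^+$, the equation
$$z=-\frac1v+\frac pn\int\frac{\tau\,dH_n(\tau)}{1+\tau v},\qquad\text{equivalently}\qquad zv=\delta-\frac pn\int\frac{dH_n(\tau)}{1+\tau v}, \tag{2.2}$$
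has a unique solution $v_n(z)\in\mathbb C^+$. It is the Stieltjes transform of a distribution $F_n$ on $(0,\infty)$ with continuous density $\rho_n(x)=\operatorname{Im}v_n(x)/\pi$. The boundary value $v_n(x)$ solves (2.2) wherever $\rho_n(x)>0$. Let $v,F,\rho$ correspond to $p/n=1$ and $H$. Then $F_n\Rightarrow F$.

Following [11], define for $l=0,1,2$
$$a_l(x)=\frac1x\int\frac{\tau^{l+1}\,dH(\tau)}{|1+\tau v(x)|^2},\qquad dA_l=a_l\,dF,\qquad \mathcal R(f)=1+\int f^2dA_2-2\int f\,dA_1 .$$
By Lemma 2.4 below, $\mathcal R(f)$ is the limiting loss of $f(\mathbf S_n)$ for bounded continuous $f$. It is minimized by $f_{or}=a_1/a_2$, and we call $\mathcal L_{or}=\mathcal R(f_{or})$ the limiting oracle loss. For $\vartheta\ge0$, let
$$\mathcal L(\vartheta)=\inf\Big\{\mathcal R(f):\ f\in\operatorname{span}\big\{x\mapsto\cos\big(u/\sqrt{q_{-1}x}\big):\ 0\le u\le\vartheta\big\}\Big\}. \tag{2.3}$$
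In particular, $\mathcal L(0)=1-q_1^2/q_2$ is the limiting loss of the best multiple of $\mathbf I$.

**Theorem 2.1.** *Assume (A1)–(A3) and (2.1). If $m(m+d)/n\to\vartheta\in(0,\infty)$, then $L_n^+(m)\to\mathcal L(\vartheta)$ in probability.*

**Theorem 2.2.** *Under (A1), the function $\mathcal L$ is nonincreasing, tends to $\mathcal L_{or}$ as $\vartheta\to\infty$, and satisfies*
$$\mathcal L(\vartheta)=\mathcal L(0)-\frac{\mathcal L(0)^2}{q_1q_{-1}}\,\vartheta+o(\vartheta)\qquad\text{as }\vartheta\to0. \tag{2.4}$$
*If $H$ is not a point mass, then $\mathcal L_{or}<\mathcal L(\vartheta)<\mathcal L(0)$ for all $\vartheta\in(0,\infty)$.*

Both theorems are proved in Section 2.2. They are invariant under shifting and rescaling the data, so in Sections 2.1 and 2.2 we take $\boldsymbol\mu=\mathbf 0$ and $q_{-1}=1$. The positive constants $C$ and $c_*$ do not depend on $n$ and may change from line to line.

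### 2.1. Sample eigenvalues near zero

**Lemma 2.3.** *Assume (A1) and (2.1).*

*(i) We have $\pi^2x\rho_n(x)^2\le1/\tau_-$ for all $x>0$. For every $\epsilon>0$ there is $x_0>0$ such that, for large $n$,*
$$\big|\pi^2x\rho_n(x)^2-(1-\delta^2/(4x))_+\big|\le\epsilon,\qquad 0<x\le x_0 .$$
*The same holds for $\rho$ with $\delta=0$.*

*(ii) As $x\downarrow0$, $a_l(x)\to q_{l-1}$. For small $x>0$, $f_{or}$ agrees with a function analytic at $0$.*

*Proof of Lemma 2.3:* (i) Suppose $\rho_n(x)>0$ and write $v=v_n(x)$. The imaginary parts of the two equations in (2.2) give
$$\frac1{|v|^2}=\frac pn\int\frac{\tau^2dH_n}{|1+\tau v|^2},\qquad x=\frac pn\int\frac{\tau\, dH_n}{|1+\tau v|^2}.$$
Hence $1/\tau_+\le x|v|^2\le1/\tau_-$, and then $x|v|^2=1+o(1)+O(\sqrt x)$ for small $x$. The real part of the second equation in (2.2) gives $2x\operatorname{Re}v=\delta+O(x)$. Therefore
$$\pi^2x\rho_n(x)^2=1-\delta^2/(4x)+o(1)+O(\sqrt x)\qquad\text{wherever }\rho_n(x)>0 .$$
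Let $\epsilon<1$ and choose $x_0$ so that the error is at most $\epsilon/2$.

It remains to exclude zeros of $\rho_n$ in the interval $\{x\le x_0:1-\delta^2/(4x)\ge\epsilon\}$, whose left endpoint tends to $0$. By continuity, $\rho_n$ is either positive throughout this interval or zero throughout. If the latter happened infinitely often, then $F((0,x_0))=0$ and $v(-r)$ would stay bounded as $r\downarrow0$. This contradicts $rv(-r)=\int(1+\tau v(-r))^{-1}dH$.

(ii) Put $u=1/v(x)$, which tends to $0$. The limits follow from $x|v(x)|^2\to1$. Equation (2.2) reads $-x=u^2\int(u+\tau)^{-1}dH$. By the inverse function theorem, $\{u,\bar u\}=\{\varphi(i\sqrt x),\varphi(-i\sqrt x)\}$ for a function $\varphi$ that is analytic at $0$ with real coefficients. Thus
$$f_{or}(x)=\int\frac{\tau^2dH}{(u+\tau)(\bar u+\tau)}\Big/\int\frac{\tau^3dH}{(u+\tau)(\bar u+\tau)}$$
is an even analytic function of $i\sqrt x$, and so it is analytic in $x$. □

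Let $\hat F_n$ be the spectral distribution of the $n\times n$ matrix $\mathbf Y_n^\top\mathbf Y_n/n$, and let $\hat v$ be its Stieltjes transform. Let $\lambda_1\le\dots\le\lambda_p$ be the eigenvalues of $\mathbf S_n$, with orthonormal eigenvectors $\mathbf u_j$. Put
$$a_{l,j}=\mathbf u_j^\top\boldsymbol\Sigma^l\mathbf u_j,\qquad A_{n,l}=\frac1p\sum_ja_{l,j}\delta_{\lambda_j},\qquad \eta_n=n^{-1/2}+\delta,$$
where $\delta_\lambda$ denotes the unit mass at $\lambda$.

**Lemma 2.4.** *Assume (A1), (A2) and (2.1). There is $\gamma\in(0,1/2)$ such that, with probability tending to one,*
$$|\hat F_n(x)-F_n(x)|\le n^{-\gamma}(\sqrt x+\eta_n)\qquad\text{for all }0<x\le1 .$$
*Moreover, $A_{n,l}\Rightarrow A_l$ in probability, and*
$$\int\frac{dA_l(x)}{x-z}=-\frac1z\int\frac{\tau^l\,dH(\tau)}{1+\tau v(z)}. \tag{2.5}$$

*Proof of Lemma 2.4:* Let $z=re^{i\phi}$ with $r\le2$ and $0<\phi\le\pi$, and put $\omega=\sin(\phi/2)$. For $\lambda\ge0$ we have $|\lambda-z|\ge\omega(\lambda+r)$, and $(\lambda-z)^{-1}$ has its argument in $[0,\pi-\phi]$. Projecting on the bisector of this sector shows that a sum of numbers in the sector has modulus at least $\omega$ times the sum of their moduli.

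*Step 1: an approximate equation.* Let $\mathbf R=(\mathbf Y_n\mathbf Y_n^\top/n-z)^{-1}$, and let $\mathbf R_i$ be the same resolvent with $\mathbf y_i$ omitted. Put $\beta_i=(1+\mathbf y_i^\top\mathbf R_i\mathbf y_i/n)^{-1}$. The Sherman–Morrison formula gives $\frac1n\sum_i\beta_i=-z\hat v$ and, for any matrix $\mathbf B$,
$$\mathcal E(\mathbf B):=\frac1n\operatorname{tr}\big[\mathbf B+z(\mathbf I+\hat v\boldsymbol\Sigma)\mathbf R\mathbf B\big]=\frac1n\sum_i\beta_i\xi_i,\qquad \xi_i=\frac{\mathbf y_i^\top\mathbf R_i\mathbf B\mathbf y_i-\operatorname{tr}[\boldsymbol\Sigma\mathbf R\mathbf B]}n .$$
Let $\mathbf B$ be nonrandom with $\|\mathbf B\|\le1$, and let $\kappa=\min(\varepsilon/4,1/2)$. Put $T_i=r\operatorname{tr}\mathbf R_i(-r)$, which is at least $1$ because $p>n-1$. The bounds at the start of the proof give
$$|\beta_i(z)|\le\frac{\beta_i(-r)}\omega,\qquad \|\mathbf R_i\|_F\le\frac{\sqrt{T_i}}{\omega r},\qquad |\operatorname{tr}[\boldsymbol\Sigma(\mathbf R-\mathbf R_i)\mathbf B]|\le\frac C{\omega^3r}.$$
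By [2, Lemma B.26], a column $\mathbf x$ of $\mathbf X_n$ satisfies $\|\mathbf x^\top\mathbf M\mathbf x-\operatorname{tr}\mathbf M\|_{L^{2+2\kappa}}\le C\|\mathbf M\|_F$ for nonrandom $\mathbf M$.

Condition on all columns except the $i$-th. Then $\|\xi_i\|_{L^{2+2\kappa}}\le C\omega^{-3}\sqrt{T_i}/(nr)$. Also $\beta_i(-r)\le Cnr/T_i$ outside an event of probability at most $CT_i^{-1-\kappa}$, and $\beta_i(-r)\le1$ always. Hölder's inequality yields
$$\mathbb E|\beta_i\xi_i|\le C\omega^{-4}\,\mathbb E\big[T_i^{-1/2}+(nr)^{-1}T_i^{-\kappa}\big].$$

To bound $T_i$ from below, put $T=r\operatorname{tr}\mathbf R(-r)+1=nr\hat v(-r)+d+1$. Interlacing gives $T_i\le T\le2T_i$. The variable $Z=\frac1n\sum_i\mathbf y_i^\top\mathbf R_i(-r)\mathbf y_i/\operatorname{tr}\mathbf R_i(-r)$ has $\mathbb EZ\le\tau_+$. By Jensen's inequality,
$$\frac nT\le\frac1{r\hat v(-r)}\le\frac1n\sum_i\frac1{\beta_i(-r)}\le1+\frac{ZT}{nr}. \tag{2.6}$$
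Thus $T\ge n/2$ or $T^{-2}\le2Z/(n^2r)$. Hence $\mathbb ET_i^{-2}\le C/(n^2r)$, and
$$\mathbb E|\mathcal E(\mathbf B)|\le C\omega^{-4}\big(1+(nr)^{-1}\big)(n^2r)^{-\kappa/2}. \tag{2.7}$$

*Step 2: stability.* Take $\sigma>0$ sufficiently small relative to $\kappa$, and let $z$ belong to
$$\mathcal D=\{re^{i\phi}:\ n^{-2\sigma}\eta_n^2\le r\le2,\ \ n^{-\sigma}\le\phi\le\pi-n^{-\sigma}\}.$$
With $y=\sqrt r\,\hat v(-r)$, (2.6) gives $1/y\le\sqrt2+Z(y+n^\sigma)$. Therefore
$$|\hat v(z)|\ge\frac{c_*\,\omega\, n^{-\sigma}}{(1+Z)\sqrt r}.$$

Write $\hat{\mathbf B}=(\mathbf I+\hat v\boldsymbol\Sigma)^{-1}$ as the Cauchy integral of $(1+\hat v\tau)^{-1}(\tau-\boldsymbol\Sigma)^{-1}$ over the contour at distance $\omega\tau_-/2$ from $[\tau_-,\tau_+]$. On and inside this contour, $|1+\hat v\tau|\ge\omega\tau_-|\hat v|/2$. Since $\mathcal E$ is linear, (2.7) gives $|\mathcal E(\hat{\mathbf B})|\le W/|\hat v|$ for a variable $W$ with $\mathbb EW\le Cn^{O(\sigma)-\kappa/2}$.

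By the definition of $\mathcal E$, the number $\hat v$ solves (2.2) exactly at $\hat z=z-\mathcal E(\hat{\mathbf B})/\hat v$. Outside an event of probability $Cn^{-\kappa/20}$, we have $Z\le n^{\kappa/20}$ and $W\le n^{-\kappa/4}$. Then
$$|\hat z-z|\le rn^{-\kappa/10}\le\tfrac12\operatorname{Im}z,$$
so $\hat v(z)=v_n(\hat z)$ by uniqueness. Lemma 2.3 gives $v_n(-r)\le Cr^{-1/2}$, and hence $|v_n'(z)|\le C\omega^{-2}r^{-3/2}$. It follows that
$$|\hat v(z)-v_n(z)|\le Cn^{-2\sigma}r^{-1/2}. \tag{2.8}$$

Take a union bound over a grid of mesh $n^{-5\sigma}$ in $(\log r,\phi)$ that includes $\phi=\pi/2$. Since $\hat v(-r)\le\sqrt2|\hat v(ir)|\le Cr^{-1/2}$, the derivative $\hat v'$ obeys the same bound as $v_n'$. So (2.8) holds on all of $\mathcal D$ with probability tending to one.

*Step 3: inversion.* Let $z_0=x+iy=r\exp(in^{-\sigma})$, and let $\Gamma$ be the upper circular arc from $-r$ to $z_0$. For a distribution $\tilde F$ on $[0,\infty)$ with Stieltjes transform $\tilde v$, Pleijel's inequality [14] states that
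$$\Big|\tilde F(x)-\frac1\pi\operatorname{Im}\int_\Gamma\tilde v(z)\,dz\Big|\le Cy|\tilde v(z_0)| .$$
Apply it to $F_n$ and $\hat F_n$. The density bound gives $|v_n(z_0)|\le Cr^{-1/2}\log n$. On the short arc $\Gamma\setminus\mathcal D$, both transforms are $O(r^{-1/2})$. Hence (2.8) yields
$$|\hat F_n(x)-F_n(x)|\le Cn^{-\sigma}\sqrt x\,\log n\qquad\text{for } n^{-\sigma}\eta_n\le\sqrt x\le1 .$$
For smaller $x$, use monotonicity and $F_n(x)\le C\sqrt x$. This proves the first claim with $\gamma=\sigma/2$.

Finally, fix $z\in\mathbb C^+$ with $|z|<1$. Then $\hat v(z)\to v(z)$ in probability. Applying (2.7) to $(\mathbf I+v(z)\boldsymbol\Sigma)^{-1}\boldsymbol\Sigma^l$ shows that $\frac1p\operatorname{tr}[\boldsymbol\Sigma^l\mathbf R]$ tends to the right side of (2.5). Centering has rank one and changes this trace by $O(1/n)$. Thus $A_{n,0}\Rightarrow F$, and $A_{n,l}\le\tau_+^lA_{n,0}$ converges to a measure dominated by $\tau_+^lF$. Stieltjes inversion identifies it as $A_l$. □

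The next lemma adapts the interlacing argument of [13].

**Lemma 2.5.** *Assume (A1)–(A3) and (2.1). With probability tending to one, $\lambda_{j+1}-\lambda_j\ge n^{-6}$ whenever $\lambda_j\ge n^{-2}$.*

*Proof of Lemma 2.5:* Let $\bar{\mathbf y}^{(i)}$ be the sample mean without $\mathbf y_i$, and put $\mathbf z_i=\sqrt{n-1}\,(\mathbf y_i-\bar{\mathbf y}^{(i)})/n$. Then $\mathbf S^{(i)}=\mathbf S_n-\mathbf z_i\mathbf z_i^\top$ does not depend on $\mathbf y_i$, and $\sum_i\mathbf z_i\mathbf z_i^\top=\frac n{n-1}\mathbf S_n$. Fix an orthonormal eigenbasis of each $\mathbf S^{(i)}$, independently of $\mathbf y_i$.

Suppose that the claim fails at $j$. Some $i$ has $|\mathbf z_i^\top\mathbf u_j|\ge n^{-3/2}$. By interlacing, $\mathbf S^{(i)}$ has a basis vector $\mathbf w$ whose eigenvalue $\lambda$ is within $n^{-6}$ of $\lambda_j$. The identity
$$(\lambda_j-\lambda)\mathbf w^\top\mathbf u_j=(\mathbf w^\top\mathbf z_i)(\mathbf z_i^\top\mathbf u_j)$$
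gives $|\mathbf w^\top(\mathbf y_i-\bar{\mathbf y}^{(i)})|\le2n^{-4}$.

Some coordinate of $\boldsymbol\Sigma^{1/2}\mathbf w$ has modulus at least $\sqrt{\tau_-/p}$. By (A3), the conditional density of $\mathbf w^\top\mathbf y_i$ is therefore at most $C\sqrt n$. A union bound over the $np$ pairs $(i,\mathbf w)$ gives probability $O(n^{-3/2})$. □

The last lemma uses the barrier method of [18], with the regularity shifts of [8]. We start the barrier from a square matrix, which keeps the constant sharp when $d=o(n)$.

**Lemma 2.6.** *Assume (A1), (A2), (2.1) and $d/\sqrt n\to\infty$. Then $\lambda_{\min}(\mathbf Y_n^\top\mathbf Y_n/n)\ge(1-o_P(1))\,\delta^2/4$.*

*Proof of Lemma 2.6:* Fix a small $\epsilon>0$, and let $\mathbf A$ be the leading $n\times n$ block of $\boldsymbol\Sigma^{-1}$. With $a=\epsilon\tau_-$ we have $\boldsymbol\Sigma^{-1}\preceq(1+\epsilon)(\mathbf A\oplus a^{-1}\mathbf I_d)$. Therefore $(1+\epsilon)\mathbf Y_n^\top\mathbf Y_n\succeq\mathbf G_d$, where
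$$\mathbf G_k=\mathbf X_0^\top\mathbf A^{-1}\mathbf X_0+a\sum_{j\le k}\boldsymbol\zeta_j\boldsymbol\zeta_j^\top .$$
Here $\mathbf X_0$ consists of the first $n$ rows of $\mathbf X_n$, and the $\boldsymbol\zeta_j^\top$ are the other rows.

By interlacing, $\mathbf A^{-1}$ satisfies (A1) with the same $H$. Put $r=\delta^2/4$ and $\ell_0=-nr$. Lemmas 2.3 and 2.4, applied to this square model, give
$$\operatorname{tr}(\mathbf G_0-\ell_0)^{-1}=(1+o_P(1))\frac2\pi\int_0^\infty\frac{\sqrt x\,dx}{(x+r)^2}=\frac{2+o_P(1)}\delta .$$
Condition on $\mathbf X_0$, assuming that this trace is at most $\Phi=2(1+\epsilon)/\delta$. Fix a large $K$. We add the remaining rows one at a time. We move a barrier $\ell<\lambda_{\min}(\mathbf G)$, starting at $\ell_0$, so that the potential $\operatorname{tr}(\mathbf G-\ell)^{-1}$ never increases.

Before each addition, lower $\ell$ by $K/\Phi$ if $\lambda_{\min}(\mathbf G)-\ell<K/\Phi$. This reduces the potential by at least $\Phi/(2K)$, so it happens at most $2K$ times in total. Now $\mathbf R=(\mathbf G-\ell)^{-1}$ satisfies $\|\mathbf R\|\le\Phi/K$. On adding $\boldsymbol\zeta$, raise $\ell$ by
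$$\Delta=\frac{(1-4\epsilon)V}{\Phi}\,\mathbb 1\{V\le\epsilon K,\ \boldsymbol\zeta^\top\mathbf R\boldsymbol\zeta\le(1+\epsilon)\Phi\},\qquad V=\frac{\boldsymbol\zeta^\top\mathbf R^2\boldsymbol\zeta}{\operatorname{tr}\mathbf R^2}.$$
Since $\Delta\|\mathbf R\|\le\epsilon$, the matrix $\tilde{\mathbf R}=(\mathbf G-\ell-\Delta)^{-1}$ lies between $\mathbf R$ and $\mathbf R/(1-\epsilon)$.

If $\Delta=0$, the potential cannot increase. If $\Delta>0$ and $n$ is so large that $1/a\le\epsilon\Phi$, the potential changes by
$$\Delta\operatorname{tr}[\mathbf R\tilde{\mathbf R}]-\frac{\boldsymbol\zeta^\top\tilde{\mathbf R}^2\boldsymbol\zeta}{1/a+\boldsymbol\zeta^\top\tilde{\mathbf R}\boldsymbol\zeta}\le\frac{V\operatorname{tr}\mathbf R^2}\Phi\Big(\frac{1-4\epsilon}{1-\epsilon}-\frac{1-\epsilon}{1+2\epsilon}\Big)\le0 .$$

Given the past, $\mathbb EV=1$, $\mathbb EV^2\le C$ and $\operatorname{Var}(\boldsymbol\zeta^\top\mathbf R\boldsymbol\zeta)\le C\Phi^2/K$. For large $K$, the bounded variables $\Phi\Delta$ thus have conditional means at least $1-5\epsilon$. By Chebyshev's inequality for martingales, with probability tending to one,
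$$\lambda_{\min}(\mathbf G_d)\ge-\frac{n\delta^2}4+\frac{(1-6\epsilon)d-2K^2}{\Phi}=n\delta^2\Big(\frac14-O(\epsilon)-o(1)\Big).$$
Since $\epsilon$ is arbitrary, the lemma follows. □

### 2.2. Shrinkage based on the Moore-Penrose inverse

Throughout this subsection, (A1)–(A3) and (2.1) hold and $m(m+d)/n\to\vartheta\in(0,\infty)$. Then $m\to\infty$, $m\le C\sqrt n$ and $\eta_n\le C/m$.

Every subsequence has a further subsequence on which $d/\sqrt n$ converges in $[0,\infty]$ and the applicable conclusions of Section 2.1 hold almost surely. To prove convergence in probability, we may fix such a subsequence and one realization. The arguments below are then deterministic.

Define the *nodes* $s_j=\lambda_j^{-1/2}$ for $\lambda_j>0$, and $s_j=0$ otherwise. The even polynomial $Q(s)=P(s^2)$ has degree at most $2m$, and
$$L_n(P(\mathbf S_n^+))=1+\frac1p\sum_j\big(a_{2,j}Q(s_j)^2-2a_{1,j}Q(s_j)\big). \tag{2.9}$$
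For $f(x)=g(x^{-1/2})$, we write
$$\mathcal R[g]:=\mathcal R(f)=1+\int_0^\infty(g^2w_2-2gw_1)\frac{ds}{s^2}.$$
By Lemma 2.3, the functions $w_l(s)=2a_l(s^{-2})\rho(s^{-2})/s$ are bounded and tend to $2q_{l-1}/\pi$ as $s\to\infty$.

Almost surely, $\mathbf S_n$ has $n-1$ positive eigenvalues, and they interlace those of $\mathbf Y_n^\top\mathbf Y_n/n$. Let $N(I)$ count the nodes in $I$, and put
$$\psi_k(s)=\frac{2n}{\pi s^2}\sqrt{\Big(1-\frac{k^2s^2}{4n^2}\Big)_+}.$$
By Lemmas 2.3 and 2.4, for every $\epsilon>0$ there is $s_0\ge2$ such that, for large $n$,
$$\Big|N(I)-\int_I\psi_d\Big|\le\epsilon\int_I\frac{n\,dt}{t^2}+3n^{1-\gamma}\Big(\frac1s+\eta_n\Big) \tag{2.10}$$
for all intervals $I$ with left endpoint $s\ge s_0$.

We identify an even density $\nu$ with its measure and write
$$U_\nu(z)=\int_0^\infty\log|1-z^2/t^2|\,\nu(t)\,dt .$$
For the arcsine density $\chi_R(s)=1/(\pi\sqrt{R^2-s^2})$ on $(-R,R)$, this potential equals $G(z/R)$, where $G(z)=\log|z+\sqrt{z^2-1}|$. The function $G$ vanishes on $[-1,1]$ and satisfies $0\le G(z)\le\operatorname{arsinh}|z|\le|z|$. Differentiation in $k$ gives the identity on which the proof rests:
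$$\psi_{k_1}-\psi_{k_2}=\int_{k_1}^{k_2}\chi_{2n/k}\,dk,\qquad 0\le k_1<k_2 . \tag{2.11}$$
This density has mass $k_2-k_1$ on $\mathbb R$. Its potential is nonnegative, vanishes on $[-2n/k_2,2n/k_2]$, and is at most $(k_2^2-k_1^2)|z|/(4n)$. For $k_1=d$ and $k_2=d+2m$, the last coefficient is $m(m+d)/n$.

**Lemma 2.7.** *Let $\Omega(z)=\prod_j(1-z^2/t_j^2)$ be a finite product with $t_j>0$, and let $\nu$ have finite mass. Suppose that $D(t)=\#\{j:t_j\le t\}-\nu((0,t])$ satisfies $|D(t)|\le B\min(t,t^\beta)$ for some $0\le\beta<1$. Then*
$$\big|\log|\Omega(z)|-U_\nu(z)\big|\le CB|z|^\beta\log(2+|z|)\qquad\text{for }|\operatorname{Im}z|\ge1 .$$

*Proof of Lemma 2.7:* Integration by parts bounds the left side by
$$\int_0^\infty|D(t)|\,\frac{2|z|^2}{t\,|t^2-z^2|}\,dt .$$
The kernel is at most $C/t$ for $t\le|z|/2$ and at most $C|z|^2/t^3$ for $t\ge2|z|$. In between, it is at most $C/\max(1,|t-|\operatorname{Re}z||)$. Integrating over the three ranges gives the claim. □

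The following theorem supplies the lower bound.

**Theorem 2.8.** *Let $Q_n$ be even polynomials of degree at most $2m$ with $\sum_jQ_n(s_j)^2\le Cn$. For every $\epsilon\in(0,1)$ there is $C_\epsilon$ such that, for large $n$,*
$$|Q_n(z)|\le C_\epsilon\exp\big((1+2\epsilon)\vartheta|z|\big),\qquad z\in\mathbb C .$$

*Proof of Theorem 2.8:* We interpolate $Q_n$ at a suitable subset of the nodes. Constants may depend on $\epsilon$.

*Step 1: the target density.* Put $k_1=d+\epsilon(m+d)$, $k_2=k_1+2m$ and $R=2n/k_1$. All radii in (2.11) are then comparable to $m$. Let $\alpha=\gamma/4$ and $\beta=1-\gamma/2$. For a small constant $b>0$, define
$$\nu=\psi_{k_1}-\psi_{k_2}+\int_1^{bm}\chi_r\,r^{-\alpha}dr .$$
This density is supported on $[-R,R]$, and $\nu((0,R])-m\to\infty$. The properties of $G$ give
$$U_\nu(z)\le(1+\epsilon)\frac{m(m+d)}n|z|+C|z|^{1-\alpha},\qquad U_\nu(s)\ge c_*s^{1-\alpha}-C\quad(0\le s\le R). \tag{2.12}$$
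For the second bound, keep only the radii $r\le\min(s/2,bm)$ in the last term of $\nu$. Since $\chi_r([s,s+w])\le C\sqrt{sw}/r$ for $w\le s$, we also have
$$\nu([s,s+w])\le C\sqrt{sw},\qquad 0<w\le s. \tag{2.13}$$

We claim that $\psi_d-\nu\ge c_*n/s^2$ on $(0,R]$. With $y=s/(2n)$,
$$\frac{\pi s^2}{2n}(\psi_d-\psi_{k_1}+\psi_{k_2})=\sqrt{1-d^2y^2}-\sqrt{1-k_1^2y^2}+\sqrt{(1-k_2^2y^2)_+}.$$
If $k_2y\le1/2$, this is at least $\sqrt3/2$. Otherwise it is at least $(k_1-d)^2/(8k_2^2)\ge\epsilon^2/72$. The last term of $\nu$ is bounded uniformly in $b$ and vanishes for $s>bm$, so it is at most $Cb^2n/s^2$. The claim follows for small $b$.

By (2.10), we can now fix a large $s_0$ such that
$$N(I)\ge\nu(I)+c_*\frac{nw}{s^2}-C\frac{n^{1-\gamma}}s\qquad\text{for } I=[s,s+w)\subset[s_0,R],\ w\le s. \tag{2.14}$$

*Step 2: selection of nodes.* Partition $[s_0,R)$ into cells $I=[s,s+w)$ with $s^{1-\gamma}\le w\le3s^{1-\gamma}$. From each cell we select
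$$k(I)=\lfloor\nu([s_0,s+w])\rfloor-\lfloor\nu([s_0,s])\rfloor$$
nodes. By (2.13), $k(I)\le\nu(I)+1\le Cs^\beta$. Since $s\le C\sqrt n$, (2.14) shows that the cell contains enough nodes.

If $s\ge n^{\gamma/4}$, select any $k(I)$ nodes. Their gaps are at least $n^{-6}/2$ by Lemma 2.5, and $|Q_n|\le C\sqrt n$ at each of them.

If $s<n^{\gamma/4}$ and $k(I)\geq1$, split $I$ into $3k(I)$ equal parts. Each part has length at least $c_*/s$, so by (2.14) it contains at least $c_*n/s^3$ nodes. At one of them, $Q_n^2\le Cs^3$. Select such a node from each of the parts numbered $2,5,8,\dots$.

Let $\mathcal T$ consist of the selected nodes $t_j$ and their negatives. In both cases,
$$|Q_n(t_j)|\le Ct_j^{C},\qquad \operatorname{dist}(t_j,\mathcal T\setminus\{t_j\})\ge c_*t_j^{-C}. \tag{2.15}$$
At least $m+1$ nodes are selected. The density $\nu$ is uniformly bounded on $[0,s_0]$, so (2.13) shows that Lemma 2.7 applies with exponent $\beta$ and a constant independent of $n$. Moreover, any interval $[t,t+1]$ contains at most $C(1+|t|)^\beta$ points of $\mathcal T$.

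*Step 3: interpolation.* For $\Omega(z)=\prod_j(1-z^2/t_j^2)$, the last observation and (2.15) give
$$\log\frac{|\Omega(t_j+i)|}{|\Omega'(t_j)|}=\frac12\sum_{t\in\mathcal T\setminus\{t_j\}}\log\big(1+|t-t_j|^{-2}\big)\le Ct_j^\beta\log t_j .$$
We have $U_\nu(t_j+i)\ge U_\nu(t_j)$ and $\beta<1-\alpha$. Lemma 2.7 and (2.12) therefore imply $|\Omega'(t_j)|\ge c_*\exp(c_*t_j^{1-\alpha})$. Hence $\sum_{t\in\mathcal T}|Q_n(t)/\Omega'(t)|\le C$.

As $|\mathcal T|>2m$, Lagrange's formula gives
$$Q_n(z)=\sum_{t\in\mathcal T}\frac{Q_n(t)}{\Omega'(t)}\,\frac{\Omega(z)}{z-t}.$$
For $|\operatorname{Im}z|\ge1$, the assertion follows from Lemma 2.7 and (2.12). Each polynomial $\Omega(z)/(z-t)$ has only real zeros, so its modulus increases with $|\operatorname{Im}z|$. This covers the remaining strip. □

For the matching construction, call a bounded function $g$ *attainable* if it is the locally uniform limit on $\mathbb R$ of even polynomials $Q_n$ with $\deg Q_n\le2m$ and $\sup_n\max_j|Q_n(s_j)|<\infty$. The attainable functions form a linear space containing the constants. By (2.9) and Lemma 2.4, the corresponding losses converge to $\mathcal R[g]$.

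**Theorem 2.9.** *For $0<u<\vartheta$, the function $\cos(us)$ is a pointwise limit of uniformly bounded attainable functions.*

*Proof of Theorem 2.9:* Suppose first that $d/\sqrt n\to\infty$, so that $md/n\to\vartheta$. By Lemma 2.6, all nodes are at most $(1+o(1))2n/d$, which is eventually below $R=2m/u$. The Chebyshev polynomials $\cos(2m\arcsin(s/R))$ show that $\cos(us)$ itself is attainable.

Now let $d=O(\sqrt n)$. Put $k_2=\sqrt{d^2+4nu}$, $R=2n/k_2$ and $\nu=\psi_d-\psi_{k_2}$. Then $R$ is comparable to $\sqrt n$, and $u<\vartheta$ implies
$$2m-(k_2-d)\ge c_*\sqrt n. \tag{2.16}$$
Let $\nu_1$ and $\nu_2$ be the restrictions of $\nu$ to $|s|\le R$ and $|s|>R$. By (2.11), $U_{\nu_1}+U_{\nu_2}=0$ on $[-R,R]$.

The density
$$\nu_1(s)=\frac{2u/\pi}{\sqrt{1-d^2s^2/(4n^2)}+\sqrt{1-s^2/R^2}}$$
is uniformly bounded and tends locally uniformly to $u/\pi$. Define $t_j\le R$ by $\nu_1((0,t_j])=j-\frac12$, and let $\Omega_1(s)=\prod_j(1-s^2/t_j^2)$. Since $t_j\to(j-\frac12)\pi/u$ and $t_j\ge c_*j$, we have $\Omega_1(s)\to\cos(us)$ locally uniformly. Lemma 2.7 with $\beta=0$ and the boundedness of $\nu_1$ give, for real $s$,
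$$\log|\Omega_1(s)|\le\log|\Omega_1(s+i)|\le U_{\nu_1}(s)+C\log(2+|s|).$$

Let $\Omega_2(s)=\prod_{s_j>R}(1-s^2/s_j^2)$, which vanishes at every node beyond $R$. There $\nu_2=\psi_d$, so (2.10) gives, for each fixed $k\ge0$,
$$\sum_{s_j>R}(R/s_j)^{2k}=\int_R^\infty(R/t)^{2k}\nu_2(t)\,dt+o(\sqrt n).$$
The integral is at most $C\sqrt n/(k+1)$. Expand $\log(1-x)=-\sum_{k\ge1}x^k/k$ and truncate at an arbitrarily large fixed $k$. The discarded terms of $\log|\Omega_2|$ are nonpositive, and those of $U_{\nu_2}$ sum to $O(\sqrt n\,s^2/(kR^2))$. Hence there are nonnegative integers $l_n=o(\sqrt n)$ with
$$\log|\Omega_2(s)|\le U_{\nu_2}(s)+l_ns^2/R^2,\qquad |s|\le R .$$

The polynomial $W_n(s)=\Omega_1(s)\Omega_2(s)(1-s^2/R^2)^{l_n}$ thus satisfies $|W_n(s)|\le(2+|s|)^K$ on $[-R,R]$ for a fixed integer $K$. Its degree is $k_2-d+o(\sqrt n)$. It tends locally uniformly to $\cos(us)$, because its last two factors have $O(\sqrt n)$ zeros, all of modulus at least $R$.

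Finally, fix $\eta>0$ and choose odd integers $l$ with $l/R\to\eta$. The even polynomial
$$B_n(s)=\frac{\sin(l\arcsin(s/R))}{ls/R}$$
has degree $l-1$ and is bounded in modulus by $\min(1,R/(l|s|))$ on $[-R,R]$. So $W_nB_n^K$ is uniformly bounded at all nodes. By (2.16), its degree is at most $2m$ when $\eta$ is small. Therefore $\cos(us)\,(\sin(\eta s)/(\eta s))^K$ is attainable, and we let $\eta\to0$. □

*Proof of Theorem 2.1:* Theorem 2.9 and dominated convergence give $\limsup L_n^+(m)\le\mathcal L(\vartheta)$.

For the converse, let $Q_n$ minimize (2.9). Comparison with $Q=0$ and the bounds $\tau_-^l\le a_{l,j}\le\tau_+^l$ give $\sum_jQ_n(s_j)^2\le Cn$. Pass to a subsequence realizing $\liminf L_n^+(m)$. By Theorem 2.8 and Montel's theorem, we may assume that $Q_n$ converges locally uniformly to an even entire function $g$ of exponential type at most $\vartheta$.

Lemma 2.4 gives $\int g(x^{-1/2})^2dF(x)<\infty$. Every summand in (2.9) is bounded below by a constant. Restricting the sum to $\lambda_j\in[1/K,K]$, and letting first $n$ and then $K$ tend to infinity, we obtain
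$$\liminf L_n^+(m)\ge\mathcal R[g]. \tag{2.17}$$

By Lemma 2.3, the odd entire function $(g(s)-g(0))/s$ belongs to $L^2(\mathbb R)$. The Paley–Wiener theorem [4, Section 6.8] says that an $L^2$ function of exponential type at most $\vartheta$ has its Fourier transform supported in $[-\vartheta,\vartheta]$. Thus, for some $\varphi\in L^2(0,\vartheta)$,
$$g=g(0)+g_\varphi,\qquad g_\varphi(s)=s\int_0^\vartheta\varphi(u)\sin(us)\,du,\qquad \int_0^\infty g_\varphi^2\,\frac{ds}{s^2}=\frac\pi2\|\varphi\|^2. \tag{2.18}$$
Functions of this form with a step function $\varphi$ make up exactly the span in (2.3). Step functions are dense and the $w_l$ are bounded, so $\mathcal R[g]\ge\mathcal L(\vartheta)$. □

*Proof of Theorem 2.2:* Monotonicity is clear. The cosines span a dense subspace of $L^2$ for any finite measure on $(0,\infty)$, so $\mathcal L(\vartheta)\to\mathcal L_{or}$.

To prove (2.4), let $\alpha_0=q_1/q_2$ and $g=\alpha_0+b+g_\varphi$, with $b\in\mathbb R$ and a step function $\varphi$. Then
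$$\mathcal R[g]-\mathcal L(0)=\int_0^\infty(b+g_\varphi)^2w_2\frac{ds}{s^2}-2\int_0^\infty g_\varphi(w_1-\alpha_0w_2)\frac{ds}{s^2}.$$
At infinity, $w_2\to2q_1/\pi$ and $w_1-\alpha_0w_2\to2\mathcal L(0)/\pi$. We also have
$$\int_0^\infty g_\varphi\frac{ds}{s^2}=\frac\pi2\int_0^\vartheta\varphi,\qquad |g_\varphi(s)|\le s^2\vartheta^{3/2}\|\varphi\| .$$
Let $e$ be bounded with $e(s)\to0$ at infinity. The pointwise bound and (2.18) give, uniformly in $\varphi$ as $\vartheta\to0$,
$$\int_0^\infty g_\varphi^2\,e\,\frac{ds}{s^2}=o(1)\|\varphi\|^2,\qquad \int_0^\infty g_\varphi\, e\,\frac{ds}{s^2}=o(\sqrt\vartheta)\|\varphi\| .$$
For the second estimate, split the integral at $s=1/\vartheta$ and use the Cauchy–Schwarz inequality beyond that point. Consequently,
$$\mathcal R[g]-\mathcal L(0)=(1+o(1))\big(q_2b^2+q_1\|\varphi\|^2\big)-2\mathcal L(0)\int_0^\vartheta\varphi+o(\sqrt\vartheta)\|\varphi\| .$$
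The infimum is $-\mathcal L(0)^2\vartheta/q_1+o(\vartheta)$. Undoing the normalization $q_{-1}=1$ gives (2.4).

Now let $H$ not be a point mass. Then $\mathcal L(0)>0$, and (2.4) implies $\mathcal L(\vartheta)<\mathcal L(0)$ for $\vartheta>0$. Suppose that $\mathcal L(\vartheta)=\mathcal L_{or}$ for some $\vartheta\in(0,\infty)$. The entire function $g$ in (2.17), obtained for instance from normal data, then minimizes $\mathcal R$. So $g(s)=f_{or}(s^{-2})$ for all large real $s$.

By Lemma 2.3(ii) and the identity theorem, $g$ is analytic at infinity, and hence equal to a constant $b$. Thus $A_1=bA_2$. By (2.5), $\int\tau(1-b\tau)(1+\tau v)^{-1}dH=0$ for an open set of values $v$. This forces $\tau(1-b\tau)\,dH=0$, a contradiction. □

The bound of Theorem 2.1 can be attained without knowing $\boldsymbol\Sigma$. Suppose that $\tau_\pm$ are known, and proceed in three steps.

(i) Among the distributions on $[\tau_-,\tau_+]$, choose $\tilde H$ whose associated law $\tilde F$ (at ratio one) is closest to $A_{n,0}$ in the Lévy distance, up to $1/n$. Let $\tilde A_l$ be the associated weighted measures.

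(ii) Split $(0,\infty)$ into consecutive intervals $J_1,\dots,J_p$, each of $\tilde F$-mass $1/p$.

(iii) Let $\hat P$ minimize (2.9) over $\deg P\le m$, with $a_{l,j}$ replaced by $\tilde a_{l,j}=p\tilde A_l(J_j)$.

**Theorem 2.10.** *Under the assumptions of Theorem 2.1, with $\tau_\pm$ known, $L_n(\hat P(\mathbf S_n^+))\to\mathcal L(\vartheta)$ in probability.*

*Proof of Theorem 2.10:* By (2.2) and (2.5), the map $H\mapsto(F,A_1,A_2)$ is weakly continuous, and $F$ determines $H$. Compactness gives $\tilde H\Rightarrow H$. Hence $\frac1p\sum_j\tilde a_{l,j}\delta_{\lambda_j}\Rightarrow A_l$, while $\tilde a_{l,j}\in[\tau_-^l,\tau_+^l]$.

The proof of Theorem 2.1 used only these two properties of the weights. So the minimum of the modified criterion also tends to $\mathcal L(\vartheta)$. Take an attainable $g$ with $\mathcal R[g]\le\mathcal L(\vartheta)+\epsilon$, with associated polynomials $P_n$. Both criteria tend to $\mathcal R[g]$ along $P_n$. The Pythagorean identity for the modified criterion gives
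$$\tfrac1p\|\hat P(\mathbf S_n^+)-P_n(\mathbf S_n^+)\|_F^2\le C\epsilon+o(1).$$
The triangle inequality completes the proof. □

### 2.3. Shrinkage based on the ridge-type inverse

Let $L_n^-(m,t)$ be the smallest loss of a polynomial of order $m$ in $(\mathbf S_n+t\mathbf I)^{-1}$. No threshold appears here. The first assertion below is the counterpart, for optimal intensities, of the ridge case of [5, Theorem 3.5].

**Theorem 2.11.** *Assume (A1), (A2) and (2.1), and fix $t>0$. If $m\to\infty$, then $L_n^-(m,t)\le\mathcal L_{or}+o_P(1)$. If $H$ is not a point mass, then $L_n^-(1,t)$ converges in probability to a number smaller than $\mathcal L(0)$.*

*Proof of Theorem 2.11:* Polynomials in $(x+t)^{-1}$ are bounded and continuous on $[0,\infty)$ and dense in $L^2(F)$. Lemma 2.4 therefore gives the first assertion and the convergence in the second.

Let $\alpha_0=q_1/q_2$. By (2.5), the derivative of $b\mapsto\mathcal R(\alpha_0+b(x+t)^{-1})$ at zero is
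$$-\frac2t\int\frac{\tau(1-\alpha_0\tau)}{1+\tau v(-t)}\,dH(\tau).$$
The numerator integrates to zero and changes sign once, from positive to negative. The denominator is positive and strictly increasing in $\tau$. So the derivative is negative. □

The finite-sample oracle used as a benchmark in [6] is optimal among all estimators with the sample eigenvectors. Its loss is therefore also at most $\mathcal L_{or}+o_P(1)$, and every gap to $\mathcal L_{or}$ proved here is a gap to that benchmark.

## 3. Choice of the order

**Corollary 3.1.** *Assume (A1)–(A3) and (2.1), and let $H$ not be a point mass. For any nonrandom sequence of orders $m$:*

*(i) $L_n^+(m)\to\mathcal L(0)$ in probability if and only if $m(m+p-n)/n\to0$;*

*(ii) $L_n^+(m)\le\mathcal L_{or}+o_P(1)$ if and only if $m(m+p-n)/n\to\infty$.*

*Proof of Corollary 3.1:* The loss $L_n^+(m)$ is nonincreasing in $m$, and $L_n^+(0)\to\mathcal L(0)$. Every $\vartheta\in(0,\infty)$ is realized by the orders
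$$m_\vartheta=\Big\lceil\tfrac12\big(\sqrt{d^2+4\vartheta n}-d\big)\Big\rceil. \tag{3.1}$$
Compare $m$ with $m_\vartheta$, along subsequences for the necessity parts, and apply Theorems 2.1 and 2.2. □

Under the same assumptions, the optimal first-order ridge estimator with any fixed $t>0$ thus asymptotically outperforms every Moore-Penrose estimator of order $o(\min\{\sqrt n,n/d\})$.

The threshold is also visible within the regime of [6]. For fixed $m$ and $p/n\to c>1$, let $\ell(m,c)$ be the limit of $L_n^+(m)$ under (A1) and (A2). It is given by [6, Theorem 2.4] and depends only on $m$, $c$ and $H$.

**Corollary 3.2.** *If $c\downarrow1$ and $m(c-1)\to\vartheta\in(0,\infty)$, then $\ell(m,c)\to\mathcal L(\vartheta)$.*

*Proof of Corollary 3.2:* Take normal data and a sequence $(m_k,c_k)$ as in the statement. Choose increasing $n_k$ and $p_k=\lceil c_kn_k\rceil$ so large that $m_k^2/n_k\to0$ and $L_{n_k}^+(m_k)-\ell(m_k,c_k)\to0$ in probability. Theorem 2.1 applies along this sequence. □

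As an illustration, take the spectrum simulated in [6], with masses $0.2$, $0.4$, $0.4$ at $1$, $3$, $10$. Here $q_{-1}=28/75$, $q_1=5.4$ and $q_2=43.8$. Formula (2.4) gives $\mathcal L(0)\approx0.334$ and $\mathcal L'(0)\approx-0.055$. By (3.1), the loss $\mathcal L(\vartheta)$ requires an order of about $\sqrt{\vartheta n}$ when $p=n+1$. In comparison, (2.5) gives a limiting loss of about $0.30$ for the first-order ridge estimator with $t=6.9$.

## 4. Summary

For nearly square data under (A1)–(A3), the best loss of a polynomial of order $m$ in the Moore-Penrose inverse is governed by $m(m+p-n)/n$. When this ratio has a finite limit, the loss converges to (2.3). For a nondegenerate population spectrum, that value exceeds the oracle loss. The gap is caused by the class of estimators itself: it persists when the coefficients may depend on $\boldsymbol\Sigma$. The ridge-type inverse has no such gap once the order diverges.

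The results are asymptotic and give no rate of convergence. Assumption (A3) was used only to ensure full rank and to separate the sample eigenvalues. Whether it can be removed is left open.
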